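\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\hM}{\widehat{M}}

\begin{document}

\title[Conditioning of Random Tensor Networks]{On Conditioning of Random Tensor Networks and the Benefit of Canonical Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Canonical forms keep a tensor network from amplifying an error made at one site. We ask how much amplification there is to remove when the tensors have independent centered Gaussian or uniform entries. The graph has bounded degree, the physical dimension $d\ge2$ is fixed, the bond dimension $D$ grows, and the network extends at least a constant times $\log D$ sites from the perturbed one. In the interior of a matrix product state (MPS), the worst-case amplification converges to an explicit constant $r_d$, with $r_2\approx4.566$. The growth with $D$ that Zhang and Solomonik observed in long chains therefore saturates. On a general graph, a site of degree $q$ with $\lambda$ long edge-disjoint paths leaving it amplifies errors by at most $(1+o(1))(r_d^{\lambda}D^{q-\lambda})^{1/2}$, and neither the constant nor the exponent can be lowered. A random projected entangled pair state (PEPS) on a torus with at most $\exp(D^c)$ sites is nearly in canonical form at all sites at once. When all $n$ sites of an MPS are perturbed and $D\le n\le\exp(D^c)$, we determine the first-order worst-case error asymptotically, and find that canonicalization lowers it only by the factor $d/\sqrt{d^2-1}$.
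\end{abstract}

\maketitle

\section{Introduction}

Algorithms for matrix product states (MPS) and projected entangled pair states (PEPS) act on the site tensors, so this is where rounding and truncation errors enter. Depending on the representation, such errors can grow a great deal when the network is contracted \cite{BK}. The usual remedy is a canonical form, in which the environment of a chosen site is an isometry. It is cheap to compute for an MPS \cite{Sch}, but costly and only approximate for a PEPS \cite{HOC,ZP}.

Zhang and Solomonik \cite{ZS} quantified what this remedy achieves. If a network represents $T$, and the site $v$ has tensor $T^{(v)}$ and environment matrix $M_v$, then a relative error at $v$ is amplified in the worst case by
\[
\kappa_v=\frac{\|M_v\|_2\,\|T^{(v)}\|_F}{\|T\|_F}.
\]
A canonical form centered at $v$ has $\kappa_v=1$, so $\kappa_v$ is also the benefit of canonicalization. In their experiments on random MPS this benefit increased with the bond dimension $D$, and they concluded that canonical forms matter more as $D$ grows. For PEPS they suggested settling for environments that are nearly orthogonal. These observations lead to a question that appears not to have been studied: how large is $\kappa_v$ in a random network, and which property of the graph decides it?

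We study this for independent centered Gaussian or uniform entries, bounded degree, fixed physical dimension $d\ge2$ and $D\to\infty$. The answer involves edge connectivity and the constant
\begin{equation}\label{eq.r}
r_d=\min_{w>0}\frac{\varphi(w)}{w},\qquad \varphi(w)=\prod_{j=0}^{\infty}\bigl(1+d^{-j}w\bigr).
\end{equation}

Section \ref{s.def} defines the model and Section \ref{s.mom} bounds high moments of the environment. In Section \ref{s.gen} we consider a site of degree $q$ from which $\lambda\ge1$ edge-disjoint paths reach a distance $\ell$ of order $\log D$. We prove that $\kappa_v^2\le(1+o(1))\,r_d^\lambda D^{q-\lambda}$ with high probability. The bound does not depend on the size of the network, and the tensors beyond distance $\ell$ may be arbitrary. On large pieces of any fixed infinite graph, with $\lambda$ the size of a minimum cut around $v$, the power of $D$ is exact. There $\kappa_v\to1$ if and only if the bonds of $v$ form the only minimum cut, and in that case the whole environment is nearly an isometry up to scale.

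In Section \ref{s.appl} we turn to 1D and 2D networks. At MPS sites at least $\ell$ away from the ends, $\kappa_v\to r_d$. Thus the benefit of a canonical form stays bounded, and chains attain the general bound. We also solve asymptotically the optimization problem of \cite{ZS} for the first-order worst-case error when all $n$ sites are perturbed, for $D\le n\le\exp(D^c)$. For qubits the amplification is about $2n$ before canonicalization and $\sqrt3\,n$ after it. A PEPS with sides longer than $2\ell$ and at most $\exp(D^c)$ sites behaves differently. With no change of gauge, it is nearly canonical at every site of a torus, and at all but twelve sites of an open grid. Section \ref{s.num} compares $r_2\approx4.566$ with the data in \cite{ZS}.

Several of our tools come from earlier work on random tensor networks. The expansion of moments as a spin model governed by minimum cuts, and its analysis by flows, were developed in \cite{CNZ,HNQ,Has}. Fitter, Loulidi and Nechita \cite{FLN} obtain limiting spectral distributions in this way. Xu, Fu, Qiao and Tao \cite{XFQT} estimate the norm of the centered Gram matrix and derive thresholds for approximate isometry; this is the closest result to our Theorem \ref{t.iso}. These works concern a network of fixed shape whose open legs grow in dimension. With $d$ fixed, a network of fixed shape has environments of bounded rank, so here the graph has to grow. We also need the exact edge of the spectrum, which a limiting distribution does not determine. For MPS built from Haar isometries, Leontica and Green \cite{LG} find the limiting distribution of the environment by a free probability recursion like the one in Proposition \ref{p.arms}. Correlations and contraction costs of large random networks are studied in \cite{LPG,GG,Bath}. The main new step here is a comparison of the high moments of any network with those of $\lambda$ independent chains, together with a sharp norm bound for one chain.

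\section{Random Tensor Networks}\label{s.def}

A network $\mathcal T$ has a real tensor $T^{(v)}$ at each of the $n$ vertices (sites) of a finite simple graph of maximum degree at most $\Delta$. Each tensor has one physical leg and one leg for each incident edge (bond). Contracting all bonds gives $T$. Contracting all tensors but $T^{(v)}$ gives a matrix $N_v$ whose columns are indexed by the bonds at $v$, and the environment matrix is $M_v=N_v\otimes I$. We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm, and $\tau$ for the trace divided by the dimension.

\begin{definition}[All-site amplification]
We set
\[
K(\mathcal T)=\frac1{\|T\|_F}\max\Bigl\{\Bigl|\sum_vM_v\vc\delta^{(v)}\Bigr| : \|\delta^{(v)}\|_F\le\|T^{(v)}\|_F\text{ for all }v\Bigr\}.
\]
\end{definition}

By \cite[Section 3]{ZS}, relative errors of size $\epsilon$ at all sites cause a worst-case relative error $\epsilon K+O(\epsilon^2)$. The choice $\delta^{(v)}=T^{(v)}$ and the triangle inequality give
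\begin{equation}\label{eq.K}
n\le K(\mathcal T)\le\sum_v\kappa_v .
\end{equation}
Rescaling a tensor changes neither $K$ nor any $\kappa_v$. From now on $d\ge2$ and $\Delta$ are fixed, $D\to\infty$, and
\[
\ell=4\Delta\lceil\log_2D\rceil .
\]

\begin{definition}[Random network]
Tensors are \emph{random} if their entries are independent and either all standard Gaussian or all uniform on $[-\sqrt3,\sqrt3]$. A network is \emph{random around $v$} if some site has distance $\ell$ from $v$, the tensors within distance $\ell$ are random with physical dimension $d$, and the bonds between them have dimension $D$. The other tensors may have any dimensions and any values independent of these, provided that $T\neq0$ almost surely.
\end{definition}

\begin{definition}[Cuts]
A \emph{cut} at $v$ is a connected set $S\ni v$ of sites at distance less than $\ell$ from $v$. Let $\partial S$ be the set of bonds leaving $S$. We write $q$ for the degree of $v$ and $\lambda=\min_S|\partial S|$, so that $1\le\lambda\le q$.
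\end{definition}

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $\exp(-D^c)$ for large $D$. The positive constants $c,C$ and all rates of convergence depend only on $d$, $\Delta$ and parameters declared fixed. In particular they are uniform over graphs and over the distant tensors.

We use standard facts from \cite{Ver}: Gaussian concentration, the Sudakov--Fernique inequality, and the bound $\|A\|\le C\sqrt D$ w.o.p.\ for a random $dD\times D$ matrix $A$. For a random vector $\xi$ and $Y\succeq0$, the Hanson--Wright inequality \cite{RV13} gives
\begin{equation}\label{eq.hw}
\Pr\bigl(|\xi^TY\xi-\tr Y|>t\tr Y\bigr)\le2\exp\bigl(-ct^2\tr Y/\|Y\|\bigr),\qquad0<t\le1.
\end{equation}

One random MPS site $A$ acts on $D\times D$ Gram matrices by
\[
\Phi(X)=\frac{1}{dD}A^T(X\otimes I_d)A .
\]
For a law $\nu$ put $\Psi_\nu(z)=\sum_{j\ge1}z^j\int x^j\,d\nu$, and for a matrix put $\Psi_X(z)=\sum_{j\ge1}z^j\tau(X^j)$. We use the Marchenko--Pastur theorem in the following form \cite{Sil,NS}. If the matrices $X\succeq0$ have bounded norms and their spectral distributions converge to $\nu$, then those of $\Phi(X)$ converge in probability to the compactly supported law $\nu'$ determined by
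\begin{equation}\label{eq.mp}
\Psi_{\nu'}(z)=d\,\Psi_\nu\Bigl(\frac zd\bigl(1+\Psi_{\nu'}(z)\bigr)\Bigr).
\end{equation}

\section{Moment Bounds for Environment Matrices}\label{s.mom}

\subsection{Expansion over pairings}
We average over only a few tensors, which is what makes the bounds independent of $n$. Let $U\not\ni v$ be a set of random sites of physical dimension $d$ that contains the neighbors of $v$. Let $E_U$ be the set of bonds inside $U\cup\{v\}$, all of dimension $D$. Condition on the tensors outside $U\cup\{v\}$ and call their contraction $B\ne0$, with $B=1$ if there are none. Expectations are now over $U$. Set
\[
\Gamma=\frac{N_v^TN_v}{\E\,\tau(N_v^TN_v)},\qquad\text{so that}\quad\E\Gamma=I .
\]

Consider pairings of $\{1,\dots,2k\}$. A \emph{switch} replaces two pairs by two other pairs on the same four points. Let $\rho(\pi,\sigma)$ be $k$ minus the number of cycles of $\pi\cup\sigma$. A switch changes $\rho$ by at most one, and some switch lowers it unless $\pi=\sigma$. Hence $\rho$ is the switch distance, and in particular a metric. Each pairing admits fewer than $k^2$ switches, so
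\begin{equation}\label{eq.sum}
\sum_\sigma t^{\rho(\pi,\sigma)}\le e^{2k^2t}\qquad\text{if }0<t\le1/(2k^2).
\end{equation}
Let $\iota=\{\{1,2\},\dots,\{2k-1,2k\}\}$ and $\gamma=\{\{2,3\},\dots,\{2k,1\}\}$. Write $|\pi|=\rho(\pi,\iota)$, so $|\gamma|=k-1$. Put $\tau_\iota(X)=\tau(X)^k$ and $\tau_\gamma(X)=\tau(X^k)$. For $\omega\in\{\iota,\gamma\}$ and a family $\pi=(\pi_u)_{u\in U}$ of pairings, set $\pi_v=\omega$ and
\[
\wt_\omega(\pi)=D^{q|\omega|}\prod_{uu'\in E_U}D^{-\rho(\pi_u,\pi_{u'})}\prod_{u\in U}d^{-|\pi_u|}.
\]
For nonempty $Y\subseteq U$, let $\E_Y$ average over the tensors in $Y$. Call $\pi$ \emph{$Y$-active} if each pair of $\iota$ is missing from $\pi_u$ for some $u\in Y$.

\begin{lemma}[Moments with an arbitrary boundary]\label{l.wick}
We have
\[
\E\,\tau_\omega(\Gamma)\le\sum_\pi\wt_\omega(\pi),\qquad
\bigl|\E\,\tau_\omega(\Gamma-\E_Y\Gamma)\bigr|\le\sum_{\pi\ Y\text{-active}}\wt_\omega(\pi).
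\]
The first bound is an equality if the entries are Gaussian and $B$ has a single nonzero entry.
\end{lemma}

\begin{proof}
Suppose first that the entries are Gaussian. Wick's formula pairs the $2k$ copies of $T^{(u)}$ according to some $\pi_u$. A bond $uu'\in E_U$ then contributes $D^{k-\rho(\pi_u,\pi_{u'})}$, and the physical leg of $u$ contributes $d^{k-|\pi_u|}$. In particular $\E\tr(N_v^TN_v)=D^{|E_U|}d^{|U|}\|B\|_F^2$. After normalization,
\[
\E\,\tau_\omega(\Gamma)=\sum_\pi b(\pi)\wt_\omega(\pi),
\]
where $b(\pi)$ is a full contraction of $2k$ copies of $B/\|B\|_F$ in which no copy is joined to itself. Absorbing the copies one at a time and using Cauchy--Schwarz gives $|b(\pi)|\le1$. If $B$ has a single nonzero entry, then $b(\pi)=1$. Replacing the $i$th factor $\Gamma$ by $\E_Y\Gamma$ forces $\{2i-1,2i\}\in\pi_u$ for all $u\in Y$. Inclusion--exclusion now gives the second bound.

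Next let $x$ be uniform and $g$ Gaussian. We claim that for all integers $a,b\ge0$,
\begin{equation}\label{eq.dom}
|\E\,x^{2a}(x^2-1)^b|\le\E\,g^{2a}(g^2-1)^b=:m(a,b).
\end{equation}
The number $m(a,b)$ counts pairings of $2a+2b$ points that avoid $b$ given disjoint pairs. Splicing two new points into an existing pair shows $m(a,b+1)\ge2(a+b)m(a,b)$. Hence $m(a,b)\ge2^b(2a-1)!!$ for $a\ge1$, and $m(0,b)\ge2^{b-1}$ for $b\ge2$. The claim follows from $|x^2-1|\le2$, $\E x^{2a}\le(2a-1)!!$, $\E(x^2-1)=0$ and $\E(x^2-1)^2=4/5$.

Write each square of a random entry in $\Gamma$ as $1+(x^2-1)$. The entries of $\Gamma$ and of $\Gamma-\E_Y\Gamma$ become polynomials with nonnegative coefficients in the quantities $x$ and $x^2-1$ and the entries of $B/\|B\|_F$. Odd moments vanish. So by \eqref{eq.dom}, each expectation in the lemma is at most its Gaussian counterpart with $B$ replaced by its entrywise absolute value, which has the same Frobenius norm.
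\end{proof}

Given a rooted forest on the vertex set $U$, let $\len(\pi)$ be the sum of $|\pi_u|$ over its roots plus the sum of $\rho(\pi_u,\pi_{u'})$ over its edges.

\begin{lemma}[Concentration]\label{l.conc}
Fix $\theta>0$ and let $|U|\le\ell^2$. Suppose that for some rooted forest, $\wt_\omega(\pi)\le D^{-\theta\len(\pi)}$ for all $k$ and $\pi$. Then w.o.p.\ $|\tau(\Gamma)-1|\le D^{-\theta/4}$ if $\omega=\iota$, and $\|\Gamma-I\|\le D^{-\theta/4}$ if $\omega=\gamma$.
\end{lemma}

\begin{proof}
All the $\pi_u$ are reached from $\iota$ with $\len(\pi)$ switches in total, and each switch removes two pairs. Thus $\len(\pi)\ge k/2$ when $\pi$ is $U$-active. Let $k$ be the largest even integer below $D^{\theta/8}$ and let $t=1/(2k^2|U|)$, so $t\ge D^{-3\theta/8}$ for large $D$. Summing from the leaves with \eqref{eq.sum} gives $\sum_\pi t^{\len(\pi)}\le e$. By Lemma \ref{l.wick},
\[
\E\,\tau_\omega(\Gamma-I)\le e\,(D^{-\theta}/t)^{k/2}\le e\,D^{-5\theta k/16}.
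\]
Apply Markov's inequality, using $\|\Gamma-I\|^k\le D^q\tau_\gamma(\Gamma-I)$ when $\omega=\gamma$.
\end{proof}

If $U\cup\{v\}$ is connected, deleting $v$ from a spanning tree gives a forest with $\wt_\iota\le D^{-\len}$. For such $U$ with $|U|\le\ell^2$ we therefore have
\begin{equation}\label{eq.trace}
|\tau(\Gamma)-1|\le D^{-1/4}\quad\text{w.o.p.}
\end{equation}

\subsection{Moments of a single chain}
In this subsection the entries are Gaussian. We follow the norm of a Gram matrix along a chain together with one value of $\Psi$.

\begin{lemma}[One site of a chain]\label{l.step}
Let $X\succeq0$ be deterministic.
\begin{enumerate}
\item[(a)] W.o.p.\ $\tau(\Phi(X))\le(1+D^{-1/4})\tau(X)$ and $\|\Phi(X)\|^{1/2}\le\tau(X)^{1/2}+0.8\|X\|^{1/2}$.
\item[(b)] Fix $z,w>0$ and $0<\eta<1/2$. Suppose that $z\|X\|\le1-\eta$ and $\Psi_X(z)\le w$. Then w.o.p.\ $\Phi(X)$ satisfies the same two inequalities with $z,w$ replaced by
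\[
z'=(1-2\eta)\frac{dz}{1+dw},\qquad w'=dw .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Sigma=X\otimes I_d/d$. Then $(D\|\Phi(X)\|)^{1/2}$ is the maximum of $x^TAy$ over unit vectors $y$ and over $x=\Sigma^{1/2}p$ with $|p|\le1$. Following Gordon \cite{Gor}, compare this process with $\langle g,x\rangle+|x|\langle g',y\rangle$, where $g,g'$ are independent standard Gaussian vectors. The mean squared increments of the second process exceed those of the first by
\[
(|x|-|\tilde x|)^2+2\bigl(|x||\tilde x|-\langle x,\tilde x\rangle\bigr)\bigl(1-\langle y,\tilde y\rangle\bigr)\ge0 .
\]
The Sudakov--Fernique inequality gives
\begin{equation}\label{eq.sf}
\E\|\Phi(X)\|^{1/2}\le D^{-1/2}\,\E\max_x\bigl(\langle g,x\rangle+|x||g'|\bigr).
\end{equation}
The right side is at most $\tau(X)^{1/2}+(\|X\|/d)^{1/2}$. Moreover $\|\Phi(X)\|^{1/2}$ is Lipschitz in $A$ with constant $(\|X\|/dD)^{1/2}$. Since $d^{-1/2}<0.8$, concentration proves the norm bound in (a). The trace bound follows from \eqref{eq.hw}.

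For (b), let $s=1/(dz)$ and $\hat z=dz/(1+dw)$. We have $|p|^2=|(I-\Sigma/s)^{1/2}p|^2+|x|^2/s$, so Cauchy--Schwarz gives
\[
\bigl(\langle g,x\rangle+|x||g'|\bigr)^2\le g^T\Sigma(I-\Sigma/s)^{-1}g+s|g'|^2 .
\]
The right side has mean $Ds(d\Psi_X(z)+1)\le D/\hat z$. By \eqref{eq.sf} and concentration, w.o.p.\ $\|\Phi(X)\|\le(1+\eta)/\hat z$, and then $z'\|\Phi(X)\|\le1-\eta$.

On this event $\Psi_{\Phi(X)}(z')=\tau(f(\Phi(X)))$, where $f(t)=\sum_{j\ge1}\min(z't,1-\eta)^j$. The latter statistic averages a Lipschitz function of the singular values of $\Sigma^{1/2}A/\sqrt D$, so it is $O(1/D)$-Lipschitz in $A$. By concentration it suffices to show that its mean is at most $(1-2\eta)dw+o(1)$ along every sequence of admissible $X$.

Pass to a subsequence whose spectral distributions converge to some $\nu$. Then $\Psi_\nu(z)\le w$, and the mean tends to $\int f\,d\nu'\le\Psi_{\nu'}(z')$. The series $\Psi_{\nu'}$ is the coefficientwise increasing limit of the iterates of \eqref{eq.mp} started from $0$. Since $\hat z(1+dw)/d=z$, induction shows that every iterate is at most $dw$ at $\hat z$. Hence $\Psi_{\nu'}(z')\le(1-2\eta)\Psi_{\nu'}(\hat z)\le(1-2\eta)dw$.
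\end{proof}

\begin{proposition}[High moments of a chain]\label{p.chain}
Fix $\epsilon>0$. Let $k=\lfloor D^{1/8}\rfloor$, $4\log_2D\le m\le\ell$ and $\pi_0=\gamma$. For large $D$,
\[
Z(m):=D^{k-1}\sum_{\pi_1,\dots,\pi_m}\ \prod_{j=1}^mD^{-\rho(\pi_{j-1},\pi_j)}d^{-|\pi_j|}\le(r_d+\epsilon)^k .
\]
\end{proposition}

\begin{proof}
Let $X_0=De_1e_1^T$ and $X_j=\Phi_j(X_{j-1})$, with independent copies $\Phi_j$ of $\Phi$. The equality case of Lemma \ref{l.wick}, for a path ending at $v$, gives $Z(m)=\E\,\tau(X_m^k)$.

Let $w_*$ attain the minimum in \eqref{eq.r} and fix $0<\beta<1/4$. Fix $J$ so that $w_0=d^{-J}w_*\le\beta/64$, and then fix $\eta\le\beta$ with $(1-2\eta)^J\ge1-\beta$. Applying Lemma \ref{l.step}(a) $m-J$ times shows that w.o.p.\ $X=X_{m-J}$ satisfies
\[
\tau(X)\le1+\beta,\qquad\|X\|^{1/2}\le0.8^{\,m-J}\sqrt D+5\sqrt{1+\beta}\le8 .
\]
For $z_0=(1-2\beta)w_0$ this gives $z_0\|X\|\le\beta$ and $\Psi_X(z_0)\le z_0(1+\beta)/(1-\beta)\le w_0$. We may therefore apply Lemma \ref{l.step}(b) $J$ times. W.o.p.,
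\[
\|X_m\|\le\frac{\prod_{j=1}^J(1+d^jw_0)}{(1-2\eta)^Jd^Jz_0}\le\frac{r_d}{(1-\beta)(1-2\beta)} .
\]
The concentration inequalities used in Lemma \ref{l.step} each fail with probability at most $e^{-c\sqrt D}$, so this bound does too, with a smaller $c$. Also $\tau(X_m^k)\le D^k\tau(X_m)^k$, and $\E\,\tau(X_m)^{2k}\le e^{8k^2m/D}\le2$ by Lemma \ref{l.wick} and \eqref{eq.sum}. By Cauchy--Schwarz the exceptional event contributes $o(1)$ to $Z(m)$. Now take $\beta$ small.
\end{proof}

\section{Worst-Case Perturbation Bounds for Random Tensor Networks}\label{s.gen}

\begin{theorem}[Amplification on a general graph]\label{t.gen}
Fix $\epsilon>0$ and let the network be random around $v$. Then w.o.p.
\[
(1-\epsilon)\max_S\frac{D^{\,q-|\partial S|}}{d^{\,|S|-1}}\le\kappa_v^2\le(1+\epsilon)\,r_d^{\lambda}D^{q-\lambda},
\]
where $S$ ranges over the cuts at $v$. Moreover, w.o.p.
\begin{equation}\label{eq.kappa}
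\kappa_v^2=\bigl(1+O(D^{-1/4})\bigr)\frac{\|N_v^TN_v\|}{\tau(N_v^TN_v)} .
\end{equation}
\end{theorem}

\begin{proof}
By Menger's theorem, $\lambda$ edge-disjoint simple paths lead from $v$ to distance $\ell$. Keep the first $\ell$ edges of each. Let $U\not\ni v$ be any set of at most $\ell^2$ sites within distance $\ell$ that contains the neighbors of $v$ and the other sites of these paths, with $U\cup\{v\}$ connected.

The paths may share sites. Let each path in turn claim $\ell/\Delta$ of its unclaimed sites other than $v$, which is possible as $\lambda\le\Delta$. Give every remaining path site other than $v$ to one path through it. Path $i$ then owns $m_i$ sites, where $4\log_2D\le m_i\le\ell$.

We now bound $\sum_\pi\wt_\gamma(\pi)$. Attach the sites of $U$ off the paths to the paths by a forest, and discard the factors of all bonds that lie neither in this forest nor on a path. Summing out the sites off the paths with \eqref{eq.sum} costs at most $e^{2k^2\ell^2/D}\le2$, where $k=\lfloor D^{1/8}\rfloor$. On each path, skip the sites it does not own. By the triangle inequality for $\rho$, this can only increase the weight. Every remaining variable now occurs in exactly one path, so the sum factors. Lemma \ref{l.wick} and Proposition \ref{p.chain} give, for any fixed $\epsilon'>0$,
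\begin{equation}\label{eq.high}
\E\|\Gamma\|^k\le D^q\,\E\,\tau(\Gamma^k)\le2D^qD^{(q-\lambda)(k-1)}\prod_{i=1}^\lambda Z(m_i)\le2D^q\bigl(D^{q-\lambda}(r_d+\epsilon')^\lambda\bigr)^k .
\end{equation}
By Markov's inequality, w.o.p.\ $\|\Gamma\|\le(1+\epsilon/2)r_d^\lambda D^{q-\lambda}$.

For a cut $S$, the map $N_v$ factors through the bonds in $\partial S$ and the physical legs of $S\setminus\{v\}$. Thus $\Gamma$ has rank at most $D^{|\partial S|}d^{|S|-1}$, and $\|\Gamma\|\ge\tau(\Gamma)D^{q-|\partial S|}d^{1-|S|}$.

Finally, view $T^{(v)}$ as a $D^q\times d$ matrix $V$. It is independent of $\Gamma$, and
\[
\kappa_v^2=\frac{\|\Gamma\|\,\|V\|_F^2}{\tr(V^T\Gamma V)} .
\]
The upper bound on $\|\Gamma\|$ and \eqref{eq.trace} give $\tr\Gamma/\|\Gamma\|\ge cD$ w.o.p. Applying \eqref{eq.hw} with $t=D^{-1/4}$ to both quadratic forms proves \eqref{eq.kappa}. The bounds on $\kappa_v$ follow from those on $\|\Gamma\|$ and \eqref{eq.trace}.
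\end{proof}

If the bonds of $v$ are the only bottleneck, a maximum flow can leave spare capacity on every other bond. This controls the whole spectrum.

\begin{theorem}[Nearly canonical sites]\label{t.iso}
Let the network be random around $v$, and suppose that $|\partial S|>q$ for every cut $S\ne\{v\}$. Then w.o.p.\ $M_v$ has full column rank and
\[
1\le\kappa_v\le\frac{\sigma_{\max}(M_v)}{\sigma_{\min}(M_v)}\le1+2D^{-1/(8q+8)} .
\]
\end{theorem}

\begin{proof}
Give capacity $q+1$ to the bonds at $v$ and capacity $q$ to all others. Every cut has capacity at least $q(q+1)$. By the integral max-flow min-cut theorem there are $q(q+1)$ simple paths from $v$ to distance $\ell$ that respect these capacities. Keep the first $\ell$ edges of each, and let $U$ consist of their sites other than $v$. Every bond at $v$ is used, so $U$ contains the neighbors of $v$.

Given $\pi$ with $\pi_v=\gamma$, let $R_0$ and $R_1$ be the sums of $\rho(\pi_u,\pi_{u'})$ over the bonds at $v$ and over the bonds inside $U$. Let $h_i$ be the least value of $|\pi_u|$ among the $\ell$ sites $u\ne v$ of path $i$, and let $H=\sum_ih_i$. The sum of $\rho$ along path $i$ is at least $k-1-h_i$. Adding over the paths gives
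\[
(q+1)R_0+qR_1\ge q(q+1)(k-1)-H .
\]
Furthermore $\sum_{u\in U}|\pi_u|\ge\ell\max_ih_i\ge\ell H/(q(q+1))$, and $d^\ell\ge D^{2q}$. Therefore
\[
\wt_\gamma(\pi)\le D^{(H-R_1)/(q+1)}D^{-2H/(q+1)}=D^{-(R_1+H)/(q+1)} .
\]
Fix a rooted spanning tree in each component of $U$. Each component contains one of the paths minus $v$, so the values $|\pi_u|$ at the roots sum to at most $H+R_1$. Hence $\len(\pi)\le2(R_1+H)$. Lemma \ref{l.conc} with $\theta=1/(2q+2)$ gives $\|\Gamma-I\|\le D^{-1/(8q+8)}$ w.o.p., which implies the claim.
\end{proof}

\begin{corollary}[Classification]\label{c.class}
Fix an infinite connected graph of bounded degree and a vertex $v$ of degree $q$. Let $\lambda$ be the minimum of $|\partial S|$ over finite connected sets $S\ni v$. Consider networks that are random around $v$ and whose graphs agree with this one within distance $\ell$ of $v$. Then w.o.p.\ $\kappa_v=\Theta(D^{(q-\lambda)/2})$. Moreover, $\kappa_v\to1$ in probability if and only if $\{v\}$ is the only set attaining the minimum.
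\end{corollary}

\begin{proof}
Any fixed finite connected set containing $v$ is a cut once $D$ is large. By Theorems \ref{t.gen} and \ref{t.iso}, it remains to show that $\kappa_v\not\to1$ when $|\partial S|=\lambda=q$ for some $S\ne\{v\}$.

Suppose that $a\ge1$ bonds join $v$ to $S'=S\setminus\{v\}$. Then $a$ bonds also join $S'$ to the complement of $S$. So $S'$ contracts to a matrix $F$ with $p=D^a$ columns and $p'=d^{|S'|}p$ rows, whose entries have a common variance $\sigma^2$. Choose $U$ as in Theorem \ref{t.gen}, containing $S'$ and all sites adjacent to $S$. Then $\E_{U\setminus S}\Gamma=(F^TF/p'\sigma^2)\otimes I$.

In the expansion $\|F^TF\|_F^2=\sum F_{ij}F_{ij'}F_{i'j}F_{i'j'}$, every monomial in the random entries has nonnegative mean. A term with $j=j'$ or $i=i'$ has mean at least $\sigma^4$, as one sees by keeping only products of squares. There are $pp'^2+p'p(p-1)$ such terms. By Jensen's inequality,
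\[
\E\,\tau(\Gamma^2)\ge1+\frac{p-1}{p'}\longrightarrow1+d^{-|S'|}.
\]
By \eqref{eq.high}, $\|\Gamma\|^2$ is uniformly integrable. If $\kappa_v\to1$, then \eqref{eq.trace} and \eqref{eq.kappa} would give $\E\|\Gamma\|^2\to1$, a contradiction.
\end{proof}

\begin{remark}
The minimum cut is unique on $\mathbb Z^m$ for $m\ge2$, on the two-leg ladder, and on regular trees of degree at least three. It is not unique on $\mathbb Z$. The presence of loops is therefore not what separates PEPS from MPS here. The scale $\ell\asymp\log D$ cannot be shortened on a chain, since $N_v$ has rank at most $d^{n-1}$.
\end{remark}

\section{Error Bounds for Random 1D and 2D Tensor Networks}\label{s.appl}

\subsection{Conditioning of random MPS}
Say that $v$ \emph{has $q$ arms} if the other sites within distance $\ell$ form $q$ disjoint paths of $\ell$ sites leaving $v$, with no further bonds among them except possibly between their far ends. In this case $\lambda=q$, and we take $U$ to be the union of the arms.

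\begin{proposition}[Spectrum of the environment]\label{p.arms}
There is a law $\mu$ on $[0,r_d]$ with mean $1$ and second moment $d/(d-1)$, whose support contains $r_d$, such that the following holds. Let the network be random around a site $v$ with $q$ arms. Then, in probability,
\begin{enumerate}
\item[(a)] the infimum of $\tau\bigl((\Gamma-X_1\otimes\dots\otimes X_q)^2\bigr)$ over symmetric $X_i$ tends to $0$;
\item[(b)] the spectral distribution of $\Gamma$ converges to the law of a product of $q$ independent samples from $\mu$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mu_0$ be the point mass at $1$ and $\mu_{J+1}=\mu_J'$. By \eqref{eq.mp}, the compositional inverses $\chi_J$ of the series $\Psi_{\mu_J}$ satisfy $(1+w)\chi_{J+1}(w)=d\chi_J(w/d)$. Hence $\chi_J(w)=w/\varphi_J(w)$, where $\varphi_J(w)=\prod_{j=0}^J(1+d^{-j}w)$. By Lagrange inversion the $m$th moment of $\mu_J$ is $m^{-1}[w^{m-1}]\varphi_J(w)^m$. This increases with $J$ and is at most $w_*r_d^m$. So $\mu_J$ converges to a law $\mu$ on $[0,r_d]$ with $\Psi_\mu=z\varphi(\Psi_\mu)$. Its first two moments are $1$ and $\varphi'(0)=d/(d-1)$. If $\Psi_\mu$ converges at some $z>0$, then $z=\Psi_\mu/\varphi(\Psi_\mu)\le1/r_d$. Thus the support of $\mu$ contains $r_d$.

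Fix $J$ and let $Y$ be the set of sites of $U$ at distance more than $J$ from $v$. Then $\E_Y\Gamma$ is the Kronecker product of $q$ independent copies of $\Phi_1\circ\dots\circ\Phi_J(I)$, each with limiting spectral distribution $\mu_J$.

Apply Lemma \ref{l.wick} with $k=2$. There are three pairings, at mutual distance one. The weight is at most a product over the arms of $D^{1-s}d^{-j}$, where $s$ counts the changes of pairing along the arm, starting from $\gamma$, and $j$ counts its sites with $\pi_u\neq\iota$. The sequence of $j$ copies of $\gamma$ followed by copies of $\iota$ has weight $d^{-j}$. All other sequences together have weight at most
\[
(D+\ell)d^{-\ell}+\sum_{s\ge2}(2\ell)^sD^{1-s}=o(1).
\]
A $Y$-active family differs from $\iota$ beyond distance $J$ on some arm. Therefore
\[
\E\,\tau\bigl((\Gamma-\E_Y\Gamma)^2\bigr)\le q\,2^{q-1}d^{-J}+o(1).
\]
Let $D\to\infty$ and then $J\to\infty$. This proves (a), and (b) follows from the Hoffman--Wielandt inequality.
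\end{proof}

\begin{theorem}[Single-site perturbation]\label{t.mps}
If the network is random around a site $v$ with $q$ arms, then $\kappa_v\to r_d^{\,q/2}$ in probability. In particular, $\kappa_v\to r_d$ at any site of a random open MPS at distance at least $\ell$ from both ends, and at any site of a random periodic MPS with $n>2\ell$. The convergence is uniform in $n$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{t.gen}. The support of the limit law in Proposition \ref{p.arms}(b) contains $r_d^q$, so $\|\Gamma\|\ge r_d^q-o(1)$ in probability. Now use \eqref{eq.trace} and \eqref{eq.kappa}.
\end{proof}

Thus the constant $r_d^\lambda$ in Theorem \ref{t.gen} is attained for every $\lambda$. When all sites are perturbed, the worst perturbations of distant sites cannot be aligned, and neither bound in \eqref{eq.K} is sharp.

\begin{theorem}[All-site perturbation]\label{t.all}
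There is $c>0$ such that the following holds. Let $\mathcal T$ be an open MPS with random tensors, physical dimension $d$, all bonds of dimension $D$, and $D\le n\le\exp(D^c)$ sites. Let $\mathcal C$ be its left-canonical form, obtained by a sweep of QR factorizations. Then, in probability,
\[
\frac{K(\mathcal T)}n\longrightarrow\frac d{d-1},\qquad\frac{K(\mathcal C)}n\longrightarrow\sqrt{\frac{d+1}{d-1}} .
\]
\end{theorem}

\begin{proof}
For either network, let $x=\vc T/\|T\|_F$, $\Pi=I-xx^T$ and $\hM_v=M_v\|T^{(v)}\|_F/\|T\|_F$. Call a site \emph{interior} if it is farther than $\ell$ from both ends. With $a$ the claimed limit, we prove three statements.
\begin{enumerate}
\item[(i)] W.o.p.\ $\kappa_v=O(1)$ at interior sites and $\kappa_v=O(\sqrt D)$ at the others.
\item[(ii)] $|\hM_v^Tx|\to a$ in probability, uniformly over interior $v$.
\item[(iii)] $\|\hM_u^T\Pi\hM_v\|\to0$ in probability, uniformly over interior $u,v$ with $v-u\ge5\ell$.
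\end{enumerate}
They imply the theorem. Indeed, for small $c$, (i) holds at all sites at once with probability tending to one. The $O(\ell)$ sites that are not interior then change $K$ by $O(\ell\sqrt D)=o(n)$. Splitting the error along and orthogonally to $x$ gives
\[
\sum_v|\hM_v^Tx|\le K\le\sum_v|\hM_v^Tx|+\Bigl(\sum_{u,v}\|\hM_u^T\Pi\hM_v\|\Bigr)^{1/2}+o(n),
\]
with sums over interior sites. All terms are bounded by (i), and only $O(n\ell)$ pairs are closer than $5\ell$. By (ii), (iii) and Markov's inequality, both sides are $an+o(n)$ in probability.

\emph{The network $\mathcal T$.} Statement (i) is Theorem \ref{t.gen}. With $V$ as in the proof of that theorem,
\[
|\hM_v^Tx|=\frac{\|\Gamma V\|_F\|V\|_F}{\tr(V^T\Gamma V)} .
\]
By \eqref{eq.hw} and \eqref{eq.trace} this is $\tau(\Gamma^2)^{1/2}+o(1)$. Since $\|\Gamma\|=O(1)$ w.o.p., Proposition \ref{p.arms}(b) gives the limit $d/(d-1)$. This proves (ii).

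For (iii), put $H=\hM_u^T\hM_v$. The normalized site tensors are unit vectors $t_u,t_v$ with $\hM_ut_u=\hM_vt_v=x$. Hence
\[
\alpha^T\hM_u^T\Pi\hM_v\beta=(t_u^THt_v)(\alpha^TH\beta)-(\alpha^THt_v)(t_u^TH\beta).
\]
For unit $\alpha,\beta$ this determinant is at most $\sigma_1(H)\sigma_2(H)$. By (i), it is enough to show that $H$ is within $o(1)$ of a matrix of rank one.

Choose a window of $2\ell$ consecutive sites between $u$ and $v$, at distance more than $\ell+1$ from both. Write $T=(L\otimes R)W$. Here $L$ and $R$ are the parts to the left and right of the window, each with $D$ columns, and $W$ is the window, with $D^2$ rows. Rescale so that $\|L\|_F^2=\|R\|_F^2=D$ and $\Gamma_0=D^2WW^T$ has mean $I$.

Given $L$ and $R$, the mean of $\|T\|_F^2$ is $1$. To bound its variance, apply Lemma \ref{l.wick} with $k=2$, with $U=Y$ the window, and with an isolated dummy site as center. The two constant families other than $\iota$ contribute $2d^{-2\ell}$, and the nonconstant families contribute $O(\ell/D)$. Thus $\|T\|_F\to1$ in probability.

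For a unit vector $\alpha$, let $L_\alpha$ be $L$ with $T^{(u)}$ replaced by $\|T^{(u)}\|_F\,\alpha$, and define $R_\beta$ likewise. Then
\begin{equation}\label{eq.cross}
\|T\|_F^2\;\alpha^TH\beta=\tau\bigl((L_\alpha^TL\otimes R^TR_\beta)\,\Gamma_0\bigr).
\end{equation}
Theorem \ref{t.gen}, applied to $u$ within the left part, gives $\|L_\alpha\|_F=O(\sqrt D)$ for all $\alpha$ w.o.p. Applied to an end site attached to the open bond of $L$, it gives $\|L\|=O(1)$ by \eqref{eq.kappa}. The same holds on the right, so the Kronecker product in \eqref{eq.cross} has Frobenius norm $O(D)$. Next, $\Gamma_0$ is the matrix $\Gamma$ of one extra site that closes the window into a ring. By Proposition \ref{p.arms}(a) it is within $o(D)$ of some $X_1\otimes X_2$ in Frobenius norm. This substitution changes \eqref{eq.cross} by $o(1)$, uniformly in $\alpha$ and $\beta$, and makes it a bilinear form of rank at most one. This proves (iii).

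\emph{The network $\mathcal C$.} We mark its quantities with a superscript $\mathcal C$. The center has $\kappa^{\mathcal C}_n=1$. Every other site is an isometry with at most $D$ columns, and its environment has norm at most $\|T\|_F$. So $\kappa_v^{\mathcal C}\le\sqrt D$ everywhere.

For interior $v$, let $X$ and $Y$ be the Gram matrices of the parts of $\mathcal T$ to the left and right of $v$, scaled so that $\tau(X)=\tau(Y)=1$. By Theorem \ref{t.gen} and Proposition \ref{p.arms} with $q=1$, their norms are bounded w.o.p.\ and their spectral distributions tend to $\mu$. Let $\Phi$ be the map of the site $v$. The squared Schmidt coefficients of $x$ at the bond to the right of $v$ are the eigenvalues of $\Phi(X)Y/\tr(\Phi(X)Y)$. In $\mathcal C$ both the site $v$ and the part to its left are isometries with $D$ columns. Hence
\[
(\kappa_v^{\mathcal C})^2\le\frac{\|\Phi(X)\|\,\|Y\|}{\tau(\Phi(X)Y)},\qquad
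|(\hM_v^{\mathcal C})^Tx|^2=\frac{\tau\bigl((\Phi(X)Y)^2\bigr)}{\tau(\Phi(X)Y)^2}.
\]
By \eqref{eq.hw}, $\tau(\Phi(X)Y)=1+o(1)$ w.o.p., which proves (i).

Condition on $X$ and $Y$. The entries of $\Phi(X)-I$ on and above the diagonal are centered and uncorrelated. Their variance is $\tau(X^2)/(dD)$ off the diagonal and $O(1/D)$ on it. Therefore
\[
\E\,\tau\bigl((\Phi(X)Y)^2\bigr)=\tau(Y^2)+\frac{\tau(X^2)}d+O(1/D)\longrightarrow\frac{d+1}{d-1}.
\]
The gradient of this trace with respect to $A$ has mean squared norm $O(D^{-2})$. Both entry laws satisfy a Poincar\'e inequality, so the variance tends to zero. This proves (ii).

For (iii), we claim that $X,Y\succeq c_0I$ with probability tending to one, for some fixed $c_0>0$. Granting this, $\sigma_{\min}(\hM_v)$ is bounded below, and the range of $\hM_v^{\mathcal C}$ lies in that of $\hM_v$. So $\hM_v^{\mathcal C}=\hM_vQ_v$ with $\|Q_v\|=O(1)$, and (iii) for $\mathcal C$ follows from (iii) for $\mathcal T$.

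It remains to prove the claim, say for $X$. Up to a factor $1+o(1)$ we have $X=A^T(X_-\otimes I_d)A/(dD)$, where $A$ is now the preceding site and the spectral distribution of $X_-$ tends to $\mu$. Cauchy--Schwarz gives $\mu((0,\infty))\ge(d-1)/d$. Equality would force the support of $\mu$ to be $\{0,d/(d-1)\}$, whereas $r_d>\varphi'(0)=d/(d-1)$. Thus $d\,\mu((t,\infty))>1+c_1$ for some $t,c_1>0$. With probability tending to one, the spectral projection $P$ of $X_-\otimes I_d$ onto $(t,\infty)$ has rank at least $(1+c_1)D$.

By \cite{RV15}, if a vector has independent coordinates with densities at most $b$, then its orthogonal projection onto any $p$-dimensional subspace has density at most $(Cb)^p$. For a unit vector $y$, apply this first to each row of $A$ with $p=1$, and then to $Ay$. We get $\Pr(|PAy|\le s\sqrt D)\le(Cs)^{(1+c_1)D}$ for small $s$. Since $\|A\|=O(\sqrt D)$, a union bound over a net of $(C/s)^D$ points gives $\sigma_{\min}(PA)\ge s\sqrt D/2$ w.o.p.\ for a small fixed $s$. As $X_-\otimes I_d\succeq tP$, the claim follows.
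\end{proof}

\begin{remark}
By \eqref{eq.K}, no representation of this state on $n$ sites improves on $\mathcal T$ by more than the factor $d/(d-1)+o(1)$. The canonical form achieves $d/\sqrt{d^2-1}$. The bound $K(\mathcal C)\le1+(n-1)\sqrt D$ of \cite[Section 6.1]{ZS}, which is sharp over all states, exceeds the value for a random MPS by a factor of order $\sqrt D$.
\end{remark}

\subsection{Conditioning of random PEPS}

\begin{corollary}[Random PEPS are nearly canonical]\label{c.peps}
There is $c>0$ such that the following holds. Let $\mathcal T$ be a square-lattice PEPS with random tensors, physical dimension $d$, bond dimension $D$, both sides longer than $2\ell$, and $n\le\exp(D^c)$ sites. On a torus, w.o.p.\ every site satisfies
\[
\kappa_v\le\frac{\sigma_{\max}(M_v)}{\sigma_{\min}(M_v)}\le1+2D^{-1/40}.
\]
With open boundaries the same holds, except possibly at the twelve non-corner sites that share a plaquette with a corner, where $\kappa_v=O(1)$. In both cases $K(\mathcal T)=(1+o(1))n$ w.o.p.
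\end{corollary}

\begin{proof}
Let a cut $S\ne\{v\}$ meet $a$ rows and $b$ columns, so $a+b\ge3$. It contains no full row or column and cannot touch two opposite sides. Each row that it meets contributes two horizontal bonds to $\partial S$, or at least one if $S$ touches the left or right side. The same holds for columns.

If $S$ touches no side, as on a torus, then $|\partial S|\ge2a+2b\ge6>q$. If it touches only one side, say the top, then $|\partial S|\ge2a+b$. This is at least $4$, and at least $5$ when $v$ is not in the top row, so it exceeds $q$. If $S$ touches two sides, let $v$ have position $(i,j)$ counted from their common corner. Then $|\partial S|\ge a+b\ge\max(3,i+j)\ge q$, and the last inequality is strict unless $(i,j)$ is $(1,2)$, $(2,1)$ or $(2,2)$.

Apply Theorem \ref{t.gen} with $\lambda=q$ at these sites and Theorem \ref{t.iso} at all others. A union bound and \eqref{eq.K} complete the proof.
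\end{proof}

\section{Comparison with Numerical Experiments}\label{s.num}

The limiting benefit of canonicalizing a long random MPS takes the following values, rounded to three decimals.
\begin{center}
\begin{tabular}{l|ccc}
physical dimension $d$ & 2 & 3 & 4\\ \hline
one perturbed site, $r_d$ & 4.566 & 3.106 & 2.585\\
all sites perturbed, $d/\sqrt{d^2-1}$ & 1.155 & 1.061 & 1.033
\end{tabular}
\end{center}

We ran no new experiments. Zhang and Solomonik \cite[Section 7.1]{ZS} computed $\kappa_v$ at the middle of an MPS with uniform entries, and the bond dimensions they report correspond to $d=2$. The mean rose slowly with $D$, depended little on the length, and lay between $4$ and $4.5$ at $D=128$. This is consistent with the limit $4.566$, although their chains are shorter than our generous choice of $\ell$ requires.

Two of their other experiments measure different quantities. In one, the bond dimension grows geometrically all the way to the middle site, so that site has no arms of constant bond dimension. In the other, errors are compared on sampled all-site perturbations, whereas $K$ is a maximum over all of them. Our theorems make no prediction for these two.

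\section{Conclusion}

For networks with independent Gaussian or uniform entries and large bond dimension, the amplification of a single-site error is governed by the minimum cuts around the site. On a fixed infinite graph, a cut smaller than the degree costs a power of $D$. Otherwise the cost is bounded, chains make it largest, and it disappears exactly when the minimum cut is unique. Canonical forms thus give long random MPS an explicit constant benefit, while large random PEPS already have the nearly orthogonal environments proposed in \cite{ZS}.

We have not determined the limiting constant for general graphs with several minimum cuts, and we have not optimized the rate in Theorem \ref{t.iso}. Tensors produced by optimization or time evolution are not independent. It would be useful to know how long these algorithms preserve the conditioning of a random starting point.

\end{document}
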